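# A Short Proof of the Unified Bias-Variance Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domingos (2000a) showed that one set of definitions of noise, bias and variance decomposes squared loss, zero-one loss with any number of classes, and asymmetric costs with two classes. His classification proofs establish two auxiliary identities for each loss, case by case. In this article we obtain all of these results, with the same coefficients, from one telescoping sum. Each coefficient is a ratio of two conditional expectations. Under zero-one loss the denominators equal one, and with two classes the condition leaves only one possible class, so the ratios can be read off. The argument also covers positive multiclass costs, a case Domingos left open, and metric losses.

**Keywords:** Bias, variance, noise, zero-one loss, misclassification costs

## 1 Introduction

A learner can err because the labels are noisy, because its typical prediction is wrong, or because its predictions change with the training set. Under squared loss these three contributions add up (Geman et al., 1992). In classification they interact, since a fluctuation can turn a wrong prediction into a right one. Building on Kong and Dietterich (1995), Domingos (2000a) described both situations with one formula, in which noise and variance are multiplied by explicit coefficients.

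Although the formula is common to all the losses he treats, its proof is carried out separately for each. We show that this is unnecessary. Noise has no effect when the label equals the optimal prediction, and variance has no effect when the learner makes its usual prediction. These two facts do not depend on the form of the loss, and they suffice to compute both coefficients.

Section 2 proves the whole decomposition (Domingos's Theorems 1–4) from the definitions. Section 3 gives two by-products that the proof does not need. The remaining sections compare the argument with earlier ones and mention some open directions.

## 2 A Unified Proof

Fix a test example. Let $t$ be its label, and $y$ the prediction made for it after learning on a random training set. As in Domingos (2000a), $t$ and $y$ are independent. We write $E$ and $P$ for expectation and probability over both. Predicting $b$ when the label is $a$ costs a real amount $L(a,b)$, with $L(a,a)=0$. All expectations are assumed finite; for squared loss, this means that $t$ and $y$ have finite second moments. The following definitions are Domingos's.

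**Definition 1** *The* optimal prediction *$y_*$ is a value $a$ minimizing $E[L(t,a)]$. The* main prediction *$y_m$ is a value $a$ minimizing $E[L(y,a)]$. Ties are broken in any fixed way.*

**Definition 2** *The* noise, bias *and* variance *are $N=E[L(t,y_*)]$, $B=L(y_*,y_m)$ and $V=E[L(y_m,y)]$.*

The decomposition states that

$$E[L(t,y)] \;=\; c_1N+B+c_2V \tag{1}$$

with specified coefficients $c_1$ and $c_2$. We first compute them for a general loss.

**Theorem 1** *Equation 1 holds with*

$$c_1=\frac{E[\,L(t,y)-L(y_*,y)\mid t\neq y_*\,]}{E[\,L(t,y_*)\mid t\neq y_*\,]},\qquad c_2=\frac{E[\,L(y_*,y)-L(y_*,y_m)\mid y\neq y_m\,]}{E[\,L(y_m,y)\mid y\neq y_m\,]} \tag{2}$$

*whenever the denominators are nonzero. If a conditioning event has probability zero, the corresponding coefficient may be given any value.*

*Proof.* Write

$$L(t,y)\;=\;\big[L(t,y)-L(y_*,y)\big]\;+\;B\;+\;\big[L(y_*,y)-L(y_*,y_m)\big]. \tag{3}$$

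The first bracket and $L(t,y_*)$ both vanish when $t=y_*$. Their expectations are therefore the numerator and denominator of $c_1$, each multiplied by $P(t\neq y_*)$, and both are zero if that probability is. So the first bracket has expectation $c_1N$. The second bracket and $L(y_m,y)$ both vanish when $y=y_m$, so for the same reason the second bracket has expectation $c_2V$. □

When $y_m=y_*$, the numerator and denominator of $c_2$ coincide, so $c_2=1$ for every loss. It remains to substitute each loss in turn. In evaluating a ratio we may assume that its conditioning event has positive probability, since otherwise any value works. Let $p=P(y=y_*)$.

**Theorem 2** *(Domingos's Theorem 1) Under squared loss one may take $c_1=c_2=1$.*

*Proof.* Since $E[(u-a)^2]=\mathrm{Var}(u)+(E[u]-a)^2$, we have $y_*=E[t]$ and $y_m=E[y]$. The brackets in Equation 3 are

$$(t-y_*)^2+2(t-y_*)(y_*-y)\qquad\text{and}\qquad (y_m-y)^2+2(y_*-y_m)(y_m-y).$$

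Both cross terms have mean zero, the first by independence. This leaves $N$ and $V$. □

This is the classical calculation, included for completeness. The savings come in the classification cases.

**Theorem 3** *(Domingos's Theorem 3) Under zero-one loss, with any number of classes, one may take*

$$c_1=p-(1-p)\,P(y=t\mid t\neq y_*,\,y\neq y_*),\qquad c_2=\begin{cases}1&\text{if } y_m=y_*,\\ -P(y=y_*\mid y\neq y_m)&\text{if } y_m\neq y_*.\end{cases}$$

*Proof.* Both denominators in Equation 2 equal 1. By independence, $P(y\neq y_*\mid t\neq y_*)=1-p$, so

$$c_1=P(y\neq t\mid t\neq y_*)-(1-p)=p-P(y=t\mid t\neq y_*).$$

This is the stated value because, given $t\neq y_*$, the event $y=t$ implies $y\neq y_*$. If $y_m\neq y_*$, then $c_2=P(y\neq y_*\mid y\neq y_m)-1=-P(y=y_*\mid y\neq y_m)$. □

Any undefined conditional probability in this statement is multiplied by zero in Equation 1. Domingos writes the one in $c_1$ as $P_t(y=t\mid y_*\neq t)$, with $y$ left free. It comes from the average in his Equation 13, which runs over the training sets with $y\neq y_*$. Our notation makes that average explicit.

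**Theorem 4** *(Domingos's Theorems 2 and 4) Suppose there are two classes, $y_*$ and $z$, and the two kinds of error have arbitrary nonzero real costs. Then one may take*

$$c_1=p-(1-p)\,\frac{L(y_*,z)}{L(z,y_*)},\qquad c_2=\begin{cases}1&\text{if } y_m=y_*,\\ -L(y_*,y_m)/L(y_m,y_*)&\text{if } y_m\neq y_*.\end{cases}$$

*For zero-one loss these become $c_1=2p-1$, with $c_2=1$ if $y_m=y_*$ and $c_2=-1$ otherwise.*

*Proof.* Each condition in Equation 2 leaves a single class, so each denominator is one of the two nonzero costs. The condition $t\neq y_*$ says that $t=z$, and does not affect the distribution of $y$. Hence

$$c_1=\frac{E[L(z,y)]-E[L(y_*,y)]}{L(z,y_*)}=\frac{p\,L(z,y_*)-(1-p)\,L(y_*,z)}{L(z,y_*)}.$$

If $y_m\neq y_*$, the condition $y\neq y_m$ says that $y=y_*$, so $c_2=(0-L(y_*,y_m))/L(y_m,y_*)$. □

This completes the proof of the decomposition.

## 3 Properties of the Coefficients

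If $N$ or $V$ is nonzero, some pair of coefficients trivially satisfies Equation 1, so the content of the decomposition lies in their form. Equation 2 shows what the forms above have in common. With $y_*$ and $y_m$ fixed, $c_1$ depends on where the label goes when it differs from $y_*$, but not on how often this happens. Likewise, $c_2$ depends on where the prediction goes when it differs from $y_m$, but not on how often.

Domingos asked whether his result for asymmetric costs extends beyond two classes. The answer depends on the signs of the costs.

**Theorem 5** *With any finite number of classes, if every error has positive cost, Equation 1 holds with the coefficients in Equation 2. If the costs of errors are only required to be nonzero, there is a three-class problem in which no coefficients satisfy Equation 1.*

*Proof.* Positive costs give positive denominators, so Theorem 1 applies.

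For the second claim, take classes 1, 2 and 3. Let $L(3,1)=-1$, and let every other error cost 1. Let $t$ be uniform, and let the learner always predict 2. The three possible predictions have expected losses $0$, $2/3$ and $2/3$, so $y_*=1$ and $N=0$. Also $y_m=2$, so $V=0$ and $B=1$. The right side of Equation 1 is then 1 for all coefficients, while the left side is $2/3$. □

Under zero-one loss both coefficients lie between $-1$ and $1$. The reason is the triangle inequality.

**Theorem 6** *If $L$ is a metric, Equation 1 holds with $|c_1|\le 1$ and $|c_2|\le 1$.*

*Proof.* Set a coefficient to zero if its conditioning event has probability zero. Otherwise its denominator is positive, because distinct points are at positive distance. Now apply $|L(t,y)-L(y_*,y)|\le L(t,y_*)$ and $|L(y_*,y)-L(y_*,y_m)|\le L(y_m,y)$ to the numerators in Equation 2. □

It follows that $B-N-V\le E[L(t,y)]\le B+N+V$, which recovers two of the bounds in Domingos's Theorem 7. He lists absolute loss among the losses that Equation 1 does not cover. Theorem 6 shows that it is covered if the coefficients may depend on the distributions, as they already do for zero-one loss.

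## 4 Related Work

The closest argument is that of Domingos (2000a); see also the conference versions (Domingos, 2000b, 2000c). For each of his three classification theorems, he first fixes $y$ and proves an identity with an auxiliary coefficient $c_0$, by cases on whether $y=y_*$. He then needs a second identity for the variance, and finally averages $c_0$ over training sets. Even if his two-class zero-one proof is dropped as redundant, four loss-specific identities remain.

Two of our ingredients come from him. The intermediate quantity $L(y_*,y)$ appears in all three of those proofs, and his multiclass proof conditions on $t\neq y_*$ and $y\neq y_m$. Our contribution is to condition before choosing a loss or fixing a prediction. This replaces the auxiliary identities with Equation 3, which holds by cancellation, and it removes $c_0$ and the case analysis on $t$ and $y$.

Later derivations of the two-class zero-one case include the case analysis of Valentini and Dietterich (2004) and the direct expansion of Nalbantov and Ivanov (2021), who also condition on $t\neq y_*$ when discussing dependent labels and predictions. These arguments use the fact that two changes of class cancel, and do not give the multiclass or asymmetric results. We know of no earlier proof that obtains all the cases from one formula.

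Telescoping a loss is itself an established idea. James and Hastie (1997) and James (2003) pass through $L(t,y_m)$ and $L(t,y_*)$, obtaining noise plus a "systematic effect" and a "variance effect." Those terms generally differ from the terms of Equation 1. Gao (2021) gives a decomposition specifically for absolute loss. Heskes (2025) studies purely additive decompositions, and shows that among continuous nonnegative losses vanishing exactly on the diagonal, only Bregman divergences admit them, up to a change of variables. This is consistent with Theorem 1, whose coefficients need not equal one.

## 5 Future Work

Theorem 5 makes it possible to repeat Domingos's experiments with multiclass cost matrices. Under his working assumption of zero noise, $c_2$ can be estimated from the same bootstrap predictions as the variance. Estimating $c_1$ requires information about the distribution of labels at a single example, and doing this reliably without repeated labels is a harder problem.

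## 6 Conclusion

We derived the unified bias-variance decomposition, with its original hypotheses and coefficients, from a telescoping sum whose two differences vanish when $t=y_*$ and when $y=y_m$. The zero-one and asymmetric-cost coefficients are instances of the same pair of ratios. These ratios also extend the decomposition to positive multiclass costs and to metric losses.
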